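# ORTHONORMALIZATION BY COLUMN SCALING AND DATA-INDEPENDENT ROTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the SVQB method of Stathopoulos and Wu is repeated, each pass amounts to a rotation of the $m$ vectors followed by a normalization. We ask whether the rotation must depend on the vectors, and show that it need not. For linearly independent real vectors in exact arithmetic we prove the following. a) Almost every fixed orthogonal matrix drives every input to orthonormality, and the exceptions have an algebraic characterization. b) Fewer than $m/2$ data-independent passes may achieve nothing, while $m/2$ passes square a small error if and only if the bases visited are mutually unbiased. For $m$ a power of 4, a Walsh–Hadamard transform with one fixed signed permutation does this, and we bound its number of passes from every starting point. c) With independent Haar rotations, the expectation of a natural error measure falls by exactly the factor $m/(m+2)$ per pass, for every input. The time constant, about $m/2$, replaces an earlier bound of order at least $m^2$. For Haar rotations we also give a rounding error analysis.

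**Key words.** orthogonalization, SVQB, diagonal scaling, mutually unbiased bases, batch normalization

**AMS Subject Classification.** 65F25, 65F35

## 1. Introduction.

Orthogonalization methods usually measure the angles between vectors and then choose a transformation that corrects them. The SVQB method [10] measures all the angles at once. Let $N(W)$ denote a matrix $W\in\mathbb R^{n\times m}$ with its columns scaled to unit length. SVQB computes the eigendecomposition $u\Lambda u^T$ of the Gram matrix of $N(W)$, raises tiny eigenvalues to a threshold, and returns $N(W)u\Lambda^{-1/2}$. On ill-conditioned vectors it is applied repeatedly.

The initial scaling looks like a precaution, but it has two notable effects. First, it cancels the factor $\Lambda^{-1/2}$ of the previous pass, threshold included. Repeated SVQB is therefore the iteration $W\leftarrow N(Wu)$. Second, when $m=2$ the scaled Gram matrix always has the eigenvectors $(1,\pm1)^T/\sqrt2$. In that case the rotation can be chosen before the vectors are seen, because the diagonals of a rhombus are perpendicular.

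In this paper we ask whether the eigenvectors can be dispensed with for larger $m$. *Is there one orthogonal matrix $U$ such that repeating $W\leftarrow N(WU)$ orthonormalizes every set of $m$ independent vectors?* Such an iteration never forms the inner product of two different columns, and it makes no decisions.

Almost every $U$ has this property. No data-independent choice guarantees progress in fewer than $m/2$ passes, but for $m$ a power of 4 there is a single $U$ that eventually doubles the number of correct digits every $m/2$ passes. For fresh random rotations we find the exact rate of convergence. Thus the scaling step is enough for convergence, and the eigenproblem serves to keep the number of synchronizations small. Our results are theoretical. We report no timings, and we do not propose the iteration as a faster substitute for SVQB.

Section 2 reviews related iterations, and section 3 defines the method. Section 4 treats a fixed rotation, and section 5 identifies the rotations that square the error soonest. Random rotations and rounding errors are analyzed in section 6.

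## 2. Related methods.

SVQB, shifted Cholesky QR [4], and their recent combinations [11] all factor a computed Gram matrix. Their analyses depend on the accuracy of that factorization, and do not apply to a rotation unrelated to the data.

The closest earlier work concerns batch normalization in neural networks. Daneshmand, Joudaki and Bach [2] showed that alternating Gaussian matrices with normalization produces approximate orthogonality. Meterez et al. [8] studied our iteration, transposed, with a fresh Haar orthogonal matrix at every pass. They used the fact that normalization cannot decrease the Gram determinant. If $\psi_k$ is minus the logarithm of this determinant after $k$ passes, their bound has the form
$$\mathbb E\psi_k\le\psi_0\exp\Big(-\frac{k}{Cm^2(1+\psi_0)}\Big).\tag{2.1}$$
A related rescaling along random orthogonal directions is used for Hessian estimation by Glasmachers and Krause [5]. These arguments rely on new randomness at each step. We know of no convergence result for one fixed rotation.

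Shah and Detherage [9] orthogonalize randomly chosen pairs of vectors, and also follow the determinant. In [3] they analyze random pivoting through the exact expected decay of a potential built from the inverse Gram matrix. We borrow that potential in section 6.

Two orthonormal bases of $\mathbb R^m$ are *mutually unbiased* if all inner products between them equal $\pm m^{-1/2}$. Wootters and Fields [12] showed the value of such bases, in the complex case, for recovering a matrix from its diagonals. Families of $m/2+1$ real ones exist when $m$ is a power of 4 [1], and Gow [6] generated such a family by the powers of one matrix. The new point here is their role in the convergence of an orthogonalization method.

## 3. The rotate-and-normalize method.

Let $W$ have full column rank $m\ge2$, and let $U_1,U_2,\dots$ be orthogonal $m\times m$ matrices, which we call rotations whatever their determinant. Arithmetic is exact until section 6.1.

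**Algorithm 3.1.**

1. $W_0=N(W)$
2. For $k=1,2,\dots$, set $W_k=N(W_{k-1}U_k)$

Each pass preserves the span and needs one global sum of $m$ numbers. For the analysis it is convenient to undo the rotations. Put $V_0=I$, $V_k=U_1\cdots U_k$, and
$$S_k=V_kW_k^TW_kV_k^T,\qquad P_kZ=V_k\,\mathrm{diag}(V_k^TZV_k)\,V_k^T .$$
In the Frobenius inner product, $P_k$ is the orthogonal projection onto the matrices that are diagonal in the basis $V_k$. A pass becomes
$$D_k=P_kS_{k-1},\qquad S_k=D_k^{-1/2}S_{k-1}D_k^{-1/2}.\tag{3.1}$$
Note that $P_kS_k=I$ and $\mathrm{tr}\,S_k=\mathrm{tr}\,D_k=m$. Let $\mathcal Z$ be the space of symmetric matrices with zero trace. Its dimension is $(m-1)(m/2+1)$, and each $P_k$ acts on it with rank $m-1$.

Let $\sigma_i$ be the singular values of $W_k$, and let $\varphi(x)=x-1-\log x\ge0$. We use three measures of the departure from orthonormality:
$$r_k=\|S_k-I\|_F,\qquad \psi_k=-\log\det S_k=\sum_i\varphi(\sigma_i^2),\qquad \Phi_k=\mathrm{tr}\,S_k^{-1}-m=\sum_i(\sigma_i-\sigma_i^{-1})^2 .$$
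For $|t|\le1/2$ we have $t^2/3\le\varphi(1+t)\le t^2$, and $\varphi(1+t)>1/12$ for all other $t>-1$. Together with $-\log x\le 1/x-1$, this gives
$$r_k\le\tfrac12\ \Rightarrow\ \psi_k\le r_k^2,\qquad \psi_k\le\tfrac1{12}\ \Rightarrow\ r_k^2\le3\psi_k,\qquad \psi_k\le\Phi_k.\tag{3.2}$$
If $\kappa$ is the condition number of $W_0$, then $\psi_0\le2m\log\kappa$ and $\Phi_0\le m\kappa^2$. Taking determinants in (3.1) gives the monotonicity used in [8]:
$$\psi_{k-1}-\psi_k=-\log\det D_k=\mathrm{tr}\,\varphi(D_k)\ge0.\tag{3.3}$$
The decrease can be zero for many consecutive passes.

**Proposition 3.2.** *Let $k<m/2$. For any $U_1,\dots,U_k$ there are inputs with arbitrarily large $\kappa$ for which $S_k=S_0$.*

*Proof.* Since $(k+1)(m-1)<\dim\mathcal Z$, some nonzero $Z\in\mathcal Z$ satisfies $P_0Z=\dots=P_kZ=0$. It has a negative eigenvalue. Take $S_0=I+tZ$, with $t>0$ just below the first value at which this matrix is singular. Then $D_1=\dots=D_k=I$. □

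The same inputs defeat any deterministic rule that chooses rotations from the norms seen so far, since all these norms equal one.

## 4. Convergence with a fixed rotation.

We show next that matrices $Z$ of this kind are the only obstacle. Suppose that, for some $T\ge1$ and $0<a\le b$,
$$a\|Z\|_F^2\le\sum_{k=0}^T\|P_kZ\|_F^2\le b\|Z\|_F^2\qquad\text{for all }Z\in\mathcal Z.\tag{4.1}$$
Necessarily $b\ge1$. Set $L=1+\lceil\log_2T\rceil$, and write $\|\cdot\|$ for the 2-norm.

If the Gram matrix stayed still, (4.1) would ensure that its error shows up in the column norms. But it moves at every pass, and adding the norms of these movements loses powers of $T$. The following two lemmas lose only powers of $L$.

For an interval of integers $J=(j,l]\subseteq(0,T]$, define
$$x_J=\sum_{k\in J}\|D_k-I\|_F^2,\qquad X_J=-\frac12\sum_{k\in J}(D_k-I),\qquad Y_J=D_{j+1}^{-1/2}\cdots D_l^{-1/2}-I,$$
and let $x=x_{(0,T]}$. By (3.1),
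$$\Delta_J:=S_l-S_j=Y_J^TS_j+S_jY_J+Y_J^TS_jY_J.\tag{4.2}$$
Both $X_J$ and $\Delta_J$ belong to $\mathcal Z$.

**Lemma 4.1.** *Assume (4.1) and $\psi_0-\psi_T\le1/(12bL^2)$. Then $x\le3(\psi_0-\psi_T)$, and for every $J$,*
$$\|Y_J-X_J\|_F\le Lbx_J,\qquad \|Y_J\|_F\le\sqrt{bx_J}\le\tfrac12 .$$

*Proof.* By (3.3), each $\mathrm{tr}\,\varphi(D_k)\le1/12$. Hence $\|D_k-I\|\le1/2$ and $x\le3(\psi_0-\psi_T)$. In particular $L\sqrt{bx}\le1/2$. Also
$$\|X_J\|_F^2=-\tfrac12\sum_{k\in J}\langle D_k-I,P_kX_J\rangle\le\tfrac12\sqrt{bx_J}\,\|X_J\|_F,$$
so $\|X_J\|_F\le\frac12\sqrt{bx_J}$. For any given $J$, the first asserted bound therefore implies the second.

We prove by induction on $\ell\le L-1$ that $\|Y_J-X_J\|_F\le(\ell+1)bx_J$ whenever $|J|\le2^\ell$. For $\ell=0$, use $|(1+t)^{-1/2}-1+t/2|\le t^2$ for $|t|\le1/2$. For the inductive step, split $J$ into consecutive intervals $J',J''$ of length at most $2^{\ell-1}$. Then
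$$Y_J-X_J=(Y_{J'}-X_{J'})+(Y_{J''}-X_{J''})+Y_{J'}Y_{J''},$$
whose norm is at most $\ell bx_J+b\sqrt{x_{J'}x_{J''}}\le(\ell+1)bx_J$. □

The second lemma uses the dyadic decomposition of the Rademacher–Menshov theorem.

**Lemma 4.2.** *Assume (4.1). Let $Z_J\in\mathcal Z$ be additive over adjacent intervals, with $\|Z_J\|_F\le c\sqrt{x_J}$. Then*
$$\Big(\sum_{k=1}^T\|P_kZ_{(0,k-1]}\|_F^2\Big)^{1/2}\le cL\sqrt{bx},\qquad \Big(\sum_{k=0}^T\|P_kZ_{(k,T]}\|_F^2\Big)^{1/2}\le cL\sqrt{bx}.$$

*Proof.* The binary expansion of $k-1$ splits $(0,k-1]$ into intervals $(i2^\ell,(i+1)2^\ell]$, at most one for each $\ell<L$. Call this interval $J(k,\ell)$, and take it empty if there is none. For fixed $\ell$, the distinct intervals that occur are disjoint. Grouping the indices $k$ by their interval and using (4.1) gives
$$\sum_k\|P_kZ_{J(k,\ell)}\|_F^2\le b\sum_J\|Z_J\|_F^2\le bc^2x .$$
The triangle inequality over the $L$ values of $\ell$ proves the first bound. For the second, expand $T-k$ and count intervals from the right end. □

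**Theorem 4.3.** *Assume (4.1), and let $\gamma=a/(1400\,b^2L^2)$. For every input,*
$$\psi_0-\psi_T\ge\gamma\min(1,\psi_0).$$
*If in addition all $U_k$ equal one matrix $U$, and $0<\eta\le1/2$, then $r_k\le\eta$ for all*
$$k\ge T\Big(2+\frac{\psi_0+\log(3/\eta^2)}{\gamma}\Big).$$

*Proof.* Since $\gamma\le1/(12bL^2)$, we may assume the hypothesis of Lemma 4.1. Then $\|S_j\|\le\frac94\|S_0\|$ for $j\le T$, and (4.2) gives $\|\Delta_J\|_F\le6\|S_0\|\sqrt{bx_J}$. We have $P_0(S_0-I)=0$ and
$$P_k(S_0-I)=(D_k-I)-P_k\Delta_{(0,k-1]},\qquad 1\le k\le T .$$
By (4.1), Lemma 4.2, and $1\le\|S_0\|\le1+r_0$,
$$\sqrt a\,r_0\le\sqrt x+6Lb\|S_0\|\sqrt x\le7Lb(1+r_0)\sqrt x .$$
Treating $r_0\ge1/2$ and $r_0\le1/2$ separately, (3.2) shows that $r_0^2/(1+r_0)^2\ge\min(1,\psi_0)/9$. Hence
$$\psi_0-\psi_T\ge\frac x3\ge\frac{a\min(1,\psi_0)}{1323\,b^2L^2}.$$

For a fixed $U$ this estimate applies to every group of $T$ passes. After $\lceil\psi_0/\gamma\rceil$ groups we have $\psi\le1$. After $\lceil\gamma^{-1}\log(3/\eta^2)\rceil$ more, $\psi\le\eta^2/3$. Now apply (3.2) and (3.3). □

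We can now answer the question of the introduction.

**Theorem 4.4.** *Let all $U_k=U$. Then $W_k^TW_k\to I$ for every input of full column rank if and only if no nonzero symmetric $Z$ satisfies*
$$\mathrm{diag}(U^{-k}ZU^k)=0\qquad\text{for all }k\ge0.\tag{4.3}$$
*This is the case for Haar-almost every orthogonal $U$.*

*Proof.* A nonzero solution of (4.3) gives a stationary point $S_0=I+tZ$, as in Proposition 3.2. If there is none, finitely many of the $P_k$ already have no common kernel in $\mathcal Z$. Then (4.1) holds and Theorem 4.3 applies.

By the Cayley–Hamilton theorem, only $k<m(m+1)/2$ matter in (4.3). The exceptional $U$ therefore form an algebraic set. Each component of the orthogonal group is a connected analytic manifold, so it suffices to find one good $U$ in each. We use the eigenvector test for observability from control theory. The complex solutions of (4.3) form an invariant subspace of the map $Z\mapsto U^TZU$, so $U$ is good if no eigenvector of this map has zero diagonal.

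Take $U=ORO^T$, with $O$ orthogonal and $R$ block diagonal. The blocks are plane rotations whose angles, together with $\pi$, are rationally independent. We add at most one block $+1$ and one block $-1$, as the dimension and determinant require. Let $z_i$ be the eigenvectors of $U$. On complex symmetric matrices, every eigenvalue of the map other than $1$ is simple, with an eigenvector $z_iz_j^T+z_jz_i^T$. The eigenspace of $1$ is spanned by the projectors associated with the blocks.

The diagonals of these projectors are linearly independent for $O=I$, and hence for $O$ near $I$. Choose such an $O$ for which no entry of any $z_i$ vanishes. Then no eigenvector has zero diagonal. □

## 5. Quadratic convergence in the fewest passes.

Proposition 3.2 leaves open how much can be gained in exactly $m/2$ passes.

**Theorem 5.1.** *Let $m$ be even and $T=m/2$. The following are equivalent.*

1. *$r_T=o(r_0)$ as $r_0\to0$.*
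2. *The bases $V_0,\dots,V_T$ are pairwise mutually unbiased.*
3. *$r_T\le18L^2r_0^2$ whenever $r_0\le1/(4L)$.*

*When they hold, (4.1) is satisfied with $a=b=1$.*

*Proof.* The space $P_k\mathcal Z$ is spanned by the matrices $vv^T-I/m$, with $v$ a column of $V_k$. For unit vectors,
$$\langle vv^T-I/m,\;ww^T-I/m\rangle=(v^Tw)^2-1/m .$$
Thus statement 2 says that the spaces $P_k\mathcal Z$ are mutually orthogonal. Their dimensions add up to $\dim\mathcal Z$, so in that case $a=b=1$.

Assume statement 1. The derivative of (3.1) at the identity is $I-P_k$, and $S_0-I$ can be any small element of $(I-P_0)\mathcal Z$. Hence $(I-P_T)\cdots(I-P_0)=0$ on $\mathcal Z$. For $Z\in\mathcal Z$, put $Z_0=Z$ and $Z_{k+1}=(I-P_k)Z_k$. Telescoping gives
$$Z=\sum_{k=0}^TP_kZ_k .$$
So the spaces $P_k\mathcal Z$ span $\mathcal Z$, and by dimension their sum is direct. If $Z\in P_j\mathcal Z$, it follows that $P_kZ_k=0$ for $k\ne j$. Inductively $Z_k=Z$ and $P_kZ=0$ for all $k<j$. This is statement 2.

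Assume statement 2, and let $r_0\le1/(4L)$. Then $\psi_0\le r_0^2$, so Lemma 4.1 applies. Moreover $x$ and all $r_j^2$ are at most $3\psi_0\le1/4$. Put $Z_J=\Delta_J-2X_J$, which is additive in $J$. From (4.2),
$$\|Z_J\|_F\le2\|Y_J-X_J\|_F+2r_j\|Y_J\|_F+\tfrac32\|Y_J\|_F^2\le6L\sqrt{3\psi_0}\,\sqrt{x_J}.$$
Orthogonality gives $P_kX_{(k,T]}=0$. Since $P_kS_k=I$, we get $P_k(S_T-I)=P_kZ_{(k,T]}$. Lemma 4.2 now yields
$$r_T\le6L^2\sqrt{3\psi_0x}\le18L^2r_0^2,$$
which is statement 3. Clearly 3 implies 1. □

The existence of a single matrix whose powers satisfy statement 2 is due to Gow [6]. We include a construction in the framework of [1], because it shows that the matrix is cheap to apply. Let $H$ be the orthogonal Walsh–Hadamard matrix of order $m$.

**Proposition 5.2.** *If $m\ge4$ is a power of 4, there is a signed permutation matrix $\Pi$ such that, for $U=H\Pi$, the bases $I,U,\dots,U^{m/2}$ are mutually unbiased.*

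*Proof.* Write $m=2^d$ and $q=m/2$. Let $\mathrm{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$, and let $\omega\in\mathbb F_4\setminus\mathbb F_2$. Since $d-1$ is odd, $\mathrm{Tr}\,1=1$ and $\omega^q=\omega+1$. On the $2d$-dimensional binary space $\mathbb F_{q^2}\oplus\mathbb F_4$, consider the nondegenerate quadratic form and the subspace
$$Q(z,w)=\mathrm{Tr}(z^{q+1})+w^3,\qquad M=\{(y+e\omega,\ \mathrm{Tr}\,y+e\omega):y\in\mathbb F_q,\ e\in\mathbb F_2\}.$$
The subspace has dimension $d$. We have $(y+e\omega)^{q+1}=y^2+ey+e$, so on $M$ both terms of $Q$ equal $(1+e)\mathrm{Tr}\,y+e$, and $Q$ vanishes.

Let $\zeta\in\mathbb F_{q^2}$ have order $q+1$, and let $A(z,w)=(\zeta z,w)$, an isometry of $Q$. Suppose that $(z,w)$ and $(\zeta^kz,w)$ both lie in $M$, with $1\le k\le q$. Their parameters have the same $e$ and satisfy $\mathrm{Tr}\,y=\mathrm{Tr}\,y'$ and $y^2+ey=y'^2+ey'$. The last equation gives $y'\in\{y,y+e\}$, and the traces force $y'=y$. Thus $z=0$ and $w=0$. Consequently $M,AM,\dots,A^qM$ intersect pairwise in zero.

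Choose dual bases in $AM$ and $M$. In the resulting coordinates, $Q(\alpha,\beta)=\alpha\cdot\beta$, $M=\{\alpha=0\}$ and $AM=\{\beta=0\}$. Index the coordinate vectors of $\mathbb R^m$ by $s\in\mathbb F_2^d$, and define
$$\pi(\alpha,\beta)\,\mathbf e_s=(-1)^{\beta\cdot s}\,\mathbf e_{s+\alpha}.$$
These $m^2$ matrices are mutually orthogonal in the Frobenius inner product, and $\pi(0)=I$. By [1, section 2], for every isometry $A$ of $Q$ there is a real orthogonal $U$ with $U\pi(v)U^T=\pm\pi(Av)$ for all $v$.

The matrices $\pi(M)$ span the diagonal matrices, so $\pi(A^kM)$ spans the range of $P_k$. The spaces $P_k\mathcal Z$, $0\le k\le q$, are therefore orthogonal. Finally, both $U$ and $H$ conjugate the diagonal matrices onto the span of $\pi(AM)$. Hence $H^TU$ normalizes the diagonal matrices, and is a signed permutation. □

With this $U$ a pass costs $O(nm\log m)$ operations. For $m=4$, an example with $U^2=U^T$ is
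$$U=\frac12\begin{bmatrix}-1&-1&-1&-1\\1&-1&-1&1\\1&1&-1&-1\\1&-1&1&-1\end{bmatrix}.$$

**Corollary 5.3.** *Let $m\ge4$ be a power of 4, let $U$ be as in Proposition 5.2, and let $0<\eta\le1/2$. For every input of full column rank, the iteration $W\leftarrow N(WU)$ reaches $\|W^TW-I\|_F\le\eta$ within*
$$O\big(m\log^2m\,(\psi_0+\log\log m)\big)+\frac m2\log_2\log_2\frac1\eta$$
*passes. The implied constant is absolute.*

*Proof.* Use Theorem 4.3, with $a=b=1$ and $T=m/2$, to reach $r\le1/(36L^2)$. From then on, by Theorem 5.1, the quantity $18L^2r\le1/2$ is replaced by at most its square every $m/2$ passes. □

## 6. Random rotations.

The bound of Corollary 5.3 involves $\psi_0$, which can be of order $m\log\kappa$. With random rotations the dependence is on $\log\kappa$, and the mean behavior can be computed exactly. Let $\Gamma_k$ be the diagonal matrix of column norms removed in pass $k$. Put $C_k=\Gamma_kU_k^T$, $B_0=I$ and $B_k=C_kB_{k-1}$. Then $W_0=W_kB_k$ is the current "QB" factorization.

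**Theorem 6.1.** *Let the $U_k$ be independent Haar orthogonal matrices, and let $\rho=m/(m+2)$. For every input of full column rank,*
$$\mathbb E[\Phi_k\mid U_1,\dots,U_{k-1}]=\rho\,\Phi_{k-1},\qquad \mathbb E\,B_k^TB_k=(1-\rho^k)\,W_0^TW_0+\rho^kI .$$
*The same holds with $\rho=1-2/m$ if $U_k=\Sigma_kU$, where $U$ is a fixed orthogonal matrix with entries $\pm m^{-1/2}$ and the $\Sigma_k$ are diagonal matrices of independent uniform signs.*

*Proof.* Condition on the past, and let $S=W_{k-1}^TW_{k-1}$, which has unit diagonal. If $u_i$ are the columns of $U_k$, then $\|C_ky\|^2=\sum_i(u_i^TSu_i)(u_i^Ty)^2$. The fourth moments of a uniform unit vector, and of a vector of random signs, give each term the respective expectation
$$\frac{m\|y\|^2+2y^TSy}{m(m+2)},\qquad \frac{m\|y\|^2+2(y^TSy-\|y\|^2)}{m^2}.$$
In both cases, for every vector $y$ determined by the past,
$$\mathbb E\|C_ky\|^2=\rho\|y\|^2+(1-\rho)\|W_{k-1}y\|^2.\tag{6.1}$$
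Sum (6.1) over the columns of the pseudoinverse $W_{k-1}^+$. Since $C_kW_{k-1}^+=W_k^+$ and $\|W_k^+\|_F^2=\Phi_k+m$, the first identity follows. For the second, take $y=B_{k-1}v$, so that $W_{k-1}y=W_0v$, and solve the resulting recurrence. □

On average, then, $k$ passes factor a shifted Gram matrix, although no Gram matrix is formed. The shift $\rho^k$ plays the part of the eigenvalue threshold in SVQB.

For Haar rotations, individual runs also follow the mean. Below, $c$ denotes positive absolute constants.

**Theorem 6.2.** *Let the $U_k$ be independent Haar matrices, $m\ge3$, $\Phi_0>0$ and $0<t<1$. Then*
$$\mathrm{Prob}\Big(\max_{k\le K}\Big|\frac{\Phi_k}{\rho^k\Phi_0}-1\Big|>t\Big)\le\frac c{t^2}\Big(\frac K{m^3}+\frac{\log\kappa}m\Big).$$

*Proof.* Let $u$ be a uniform unit vector and $Z\in\mathcal Z$. Writing a Gaussian vector as its length times $u$ gives
$$\mathbb E(u^TZu)^2=\frac{2\|Z\|_F^2}{m(m+2)},\qquad \mathbb E(u^TZu)^4\le\frac{60\|Z\|_F^4}{m^4},\qquad \mathbb E(u^TZ^2u)^2\le\frac{3\|Z\|_F^4}{m^2}.\tag{6.2}$$
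Condition on the first $k$ passes. Let $S=W_k^TW_k$ and $Z=S-I$, and let $Z'$ be the trace-free part of $S^{-1}$. Then $\Phi_{k+1}=\Phi_k+f(U_{k+1})$, where
$$f(U)=\sum_i(u_i^TZu_i)(u_i^TZ'u_i).$$
Differentiating along $Ue^{sX}$, with $X$ skew-symmetric, gives
$$\|\nabla f\|_F^2\le8\sum_i\Big[(u_i^TZ^2u_i)(u_i^TZ'u_i)^2+(u_i^TZ'^2u_i)(u_i^TZu_i)^2\Big].$$
The Poincaré inequality on $SO(m)$ states that $\mathrm{Var}\,f\le(c/m)\,\mathbb E\|\nabla f\|_F^2$ [7, chapter 5]. It applies here because $f$ is unchanged by the sign of a column. By (6.2) and the Cauchy–Schwarz inequality,
$$\mathrm{Var}\,f\le c\,r_k^2\|Z'\|_F^2/m^3 .$$
All eigenvalues of $S$ and $S^{-1}$ are at most $2+\Phi_k$. Hence $r_k^2$ and $\|Z'\|_F^2\le\|S^{-1}-I\|_F^2$ are both at most $\Phi_k(2+\Phi_k)$. Treating $\Phi_k\le1$ and $\Phi_k\ge1$ separately, we obtain
$$\mathrm{Var}\,f\le c\,(1+r_k^2)\,\Phi_k^2/m^3.\tag{6.3}$$

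Next we bound the sum of the $r_k^2$. Put $\xi=u^TZu$. Since $r_k\le m$, (6.2) gives $\mathbb E\xi^2\ge r_k^2/m^2$ and $\mathbb E|\xi|^3\le c\,\mathbb E\xi^2$. Also $\varphi(1+\xi)\ge\xi^2/(2+2|\xi|)$. For $r_k>0$, (3.3) and Cauchy–Schwarz show that the conditional mean of $\psi_k-\psi_{k+1}$ is
$$m\,\mathbb E\varphi(1+\xi)\ge\frac{m\,(\mathbb E\xi^2)^2}{2\,\mathbb E(\xi^2+|\xi|^3)}\ge\frac{r_k^2}{cm}.$$
Summing gives $\sum_k\mathbb Er_k^2\le cm\psi_0\le2cm^2\log\kappa$.

Stop the martingale $\Phi_k/(\rho^k\Phi_0)$ at time $K$, or when it first leaves $[1-t,1+t]$. It is at most 2 before stopping. By (6.3), its final variance is at most $c(K+m^2\log\kappa)/m^3$. Chebyshev's inequality completes the proof. □

Suppose that $m\to\infty$ with $\log\kappa=o(m)$ and $K=o(m^3)$. With probability tending to one, $\Phi_k=(1+o(1))\rho^k\Phi_0$ for all $k\le K$. In this range the rate is sharp for each input, whatever the distribution of its singular values.

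### 6.1. Stability analysis.

In floating point arithmetic, let $W_k$ be the stored matrix with its columns normalized exactly. Barring underflow and overflow, the standard bounds for products and norms give
$$W_k=N(W_{k-1}U_k+F_k),\qquad\|F_k\|_F\le\nu,\tag{6.4}$$
where $\nu$ is the machine precision times a low-degree polynomial in $m$ and $n$. We allow $F_k$ to depend arbitrarily on $U_1,\dots,U_k$. Define $C_k$ and $B_k$ using the column norms in (6.4), and write $h_k=\sqrt{\Phi_k}$.

**Theorem 6.3.** *Assume (6.4), with independent Haar matrices $U_k$. Let $R>h_0$ and $K$ satisfy $12(m+2)(1+R+\sqrt m)\,\nu\le1$ and $10K\nu\le1$. The event $\mathcal G$ that $h_k\le R$ for all $k\le K$ fails with probability at most $(h_0+6K\sqrt m\,\nu)/R$, and*
$$\mathbb E[h_K1_{\mathcal G}]\le e^{-K/(2m+4)}h_0+12(m+2)\sqrt m\,\nu,\qquad \big(\mathbb E\big[\|W_0-W_KB_K\|_F^2\,1_{\mathcal G}\big]\big)^{1/2}\le2K\sqrt m\,\nu .$$

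*Proof.* Suppose that $h_{k-1}\le R$, and put $Y=W_{k-1}U_k$. Then $Y+F_k=(I+F_kY^+)Y$, and
$$\|F_kY^+\|\le\theta:=\nu(1+h_{k-1})\le\frac1{12(m+2)}.$$
So $F_k$ changes each column norm by a factor in $[1-\theta,1+\theta]$. The ratios between corresponding singular values of $W_k$ and $N(Y)$, and their reciprocals, are at most $(1+\theta)/(1-\theta)\le1+3\theta$. Let $h'$ be the value of $h$ for $N(Y)$. Using $\sigma+\sigma^{-1}\le|\sigma-\sigma^{-1}|+2$, we get
$$h_k\le(1+3\theta)h'+6\theta\sqrt m .$$
By Theorem 6.1, the conditional mean of $h'$ is at most $\sqrt\rho\,h_{k-1}\le(1-\frac1{m+2})h_{k-1}$. The assumption on $\nu$ then gives
$$\mathbb E[h_k\mid U_1,\dots,U_{k-1}]\le\Big(1-\frac1{2m+4}\Big)h_{k-1}+6\sqrt m\,\nu .$$
Stopping when $h_k$ first exceeds $R$ and applying Markov's inequality gives the probability bound. Iterating the same recurrence on the event that this has not yet occurred gives the bound on $h_K$.

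For the residual, (6.4) implies
$$W_kB_k-W_0=\sum_{j\le k}F_jU_j^TB_{j-1}.\tag{6.5}$$
Let $\chi_k$ be the indicator that $h_j\le R$ for all $j<k$. We claim that $\mathbb E[\chi_k\|B_k\|_F^2]\le4m$ for $k\le K$. This is clear for $k=0$. If it holds for indices below $k$, then (6.5) bounds the root mean square of $\chi_k\|W_{k-1}B_{k-1}\|_F$ by $\sqrt m\,(1+2K\nu)\le1.2\sqrt m$. By (6.1),
$$\mathbb E[\chi_k\|B_k\|_F^2]\le\Big(1+\frac1{12(m+2)}\Big)^2\big(4\rho+1.44(1-\rho)\big)m\le4m .$$
This proves the claim, and (6.5) gives the residual bound. □

Since $h_0\le\sqrt m\,\kappa$, the restriction on the input involves $\kappa\nu$ rather than $\kappa^2\nu$.

### 6.2. Convergence comparisons.

Let $m$ be a power of 4. We may use the matrix of Proposition 5.2 with random signs for $\lceil\frac m2\log(3888L^4m\kappa^2/\delta)\rceil$ passes, and then without them. By Theorem 6.1 and (3.2), the first phase ends with $r\le1/(36L^2)$ except with probability $\delta$. The second phase then converges quadratically.

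Table 6.1 collects the bounds. The entries for Haar rotations follow from Markov's inequality and (3.2).

| Rotations | Sufficient number of passes |
|---|---|
| Haar, from (2.1) | $Cm^2(1+\psi_0)\log\frac{3\psi_0}{\delta\eta^2}$ |
| Haar, from Theorem 6.1 | $(\frac m2+1)\log\frac{3m\kappa^2}{\delta\eta^2}$ |
| Fixed $H\Pi$, $m=4^j$, no failure probability | $O(m\log^2m\,(\psi_0+\log\log m))+\frac m2\log_2\log_2\frac1\eta$ |
| Random signs, then fixed $H\Pi$, $m=4^j$ | $m\log\kappa+O(m\log\frac m\delta)+\frac m2\log_2\log_2\frac1\eta$ |

**Table 6.1.** *Passes that reach $r\le\eta\le1/2$ in exact arithmetic, with probability at least $1-\delta$.*

## 7. Conclusions.

The scaling step of SVQB orthonormalizes any independent set of vectors when it is alternated with almost any fixed rotation. Without the eigenvectors, at least $m/2$ passes are needed to guarantee progress, and mutually unbiased bases are exactly the choices that square the error in that many. With independent Haar rotations, the mean of $\Phi_k$ decays at one exact rate for all inputs, and the iteration is stable under the conditions of Theorem 6.3.

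One gap remains. When many singular values are small, our bound for a fixed rotation exceeds the randomized one by a factor of about $m\log^2m$. We do not know whether some single rotation achieves $O(m\log\kappa)$ passes, up to logarithmic factors in $m$, on every input.
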